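# The Gaussian Noise Needed for Differential Privacy with Arbitrary Sample Size Sequences, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning client obtains differential privacy by subsampling its data and adding Gaussian noise in every round. Van Dijk et al. (2020) proved a sufficient noise level for polynomially increasing sample sizes. We determine the necessary and sufficient level. For every sample size sequence, every number of rounds and every $(\epsilon,\delta)$, the smallest noise multiplier is within $3$ of that of a single Gaussian mechanism with an explicit effective sensitivity. For small sampling rates we also derive a closed formula that is asymptotically exact whether the noise is large, bounded or vanishing. As a step in the analysis we prove a conjecture of Lebeda, Regehr, Kamath and Steinke on the composed subsampled Gaussian mechanism.

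## 1 Introduction

In Federated Learning (FL) a client with $N_c$ records communicates with a server during $T$ rounds. In round $i$ it samples records at rate $q_i=s_{i,c}/N_c$, clips their gradients to norm $C$, and transmits the sum with $\mathcal N(0,C^2\sigma^2\mathbf I)$ noise added. Increasing sample sizes $s_{i,c}$ fit a budget of $K=N_c\sum_i q_i$ gradient computations into few rounds. The client must then decide which $\sigma$ gives $(\epsilon,\delta)$-Differential Privacy (DP).

The main DP theorem of van Dijk et al. [1, Theorem 4] treats $q_i=q_0(i+m)^p$. Write $\|q\|^2=\sum_i q_i^2$. Without its side conditions and correction factors, it says that it suffices to take

$$\sigma\ge \Delta_{\rm old}\frac{\sqrt{2\ln(1/\delta)}}{\epsilon},\qquad \Delta_{\rm old}=\begin{cases}\sqrt\epsilon&\text{if }\|q\|^2\le\frac{\sqrt3-1}{2}\epsilon,\\ 2\|q\|&\text{otherwise.}\end{cases}\tag{1}$$

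The two cases are called $K\le K^-$ and $K\ge K^+$ there. Other work has refined this moments accountant analysis [2], proved Gaussian approximations for runs in which every round leaks little [3, 4, 5], and built numerical accountants that evaluate one parameter setting at a time [6, 7].

**Challenge.** We want a formula for the *smallest* admissible $\sigma$, with matching upper and lower bounds, that holds both inside and outside the central limit regime.

The main insight is that the privacy loss of the whole run is a convex function of the noise. Gaussian isoperimetry can therefore replace moment bounds. Related work is discussed in Appendix A, and all proofs are in Appendix B. Our contributions are:

**Optimal noise for all parameters:** Theorem 2 determines the smallest $\sigma$ up to an additive $3$, with no condition on $T$, $q$, $\epsilon$ or $\delta$. It shows that (1) can lose an unbounded factor in its first case, and loses a factor approaching $2$ in its second.

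**The phase transition in closed form:** Theorem 3 shows that, for small rates, the smallest $\sigma$ is asymptotically the larger of two explicit expressions. This includes the range of small $\sigma$.

**One direction of adjacency suffices:** Theorem 1 proves Conjecture 12 of Lebeda et al. [8] and extends it to varying sample sizes.

## 2 Distributed SGD with Gaussian noise

Two data sets are adjacent if one arises from the other by adding a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $E$.

**Definition 1.** Let $q\in(0,1]^T$. In round $i$ a *$(q,\sigma)$-client* puts each record into a sample $S_i$ independently with probability $q_i$. It publishes $U_i(\mathtt{aux},S_i)+\mathcal N(0,C^2\sigma^2\mathbf I)$. Here $\mathtt{aux}$ consists of its earlier messages and the global models it has received, and
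$$\|U_i(\mathtt{aux},S\cup\{\xi\})-U_i(\mathtt{aux},S)\|\le C\quad\text{for all }\mathtt{aux},S,\xi .$$
We write $\sigma^*=\sigma^*(q,\epsilon,\delta)$ for the infimum of those $\sigma$ for which every $(q,\sigma)$-client is $(\epsilon,\delta)$-DP.

This is the model in which the privacy calculations of [1, 2, 9] are carried out. The sensitivity condition holds if all clipped gradients of a round are evaluated at the same model. If the model is updated within a round, as in Algorithm 1 of [1], then one record also affects later gradients, and the condition has to be checked separately.

Let $B_i\sim\mathrm{Bernoulli}(q_i)$ and $Z\sim Q=\mathcal N(0,\mathbf I_T)$ be independent, and let $P$ be the law of $B/\sigma+Z$. Put
$$f_i(h)=\ln(1-q_i+q_ie^{h}),\qquad F(h)=\sum_i f_i(h_i)=\ln\mathbb E\,e^{\langle B,h\rangle}.$$
The privacy loss is $\Lambda(x)=\ln\frac{dP}{dQ}(x)=F(X)$, where $X_i=x_i/\sigma-1/(2\sigma^2)$. For real $t$ define
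$$\delta^+(t)=\mathbb E_Q(e^\Lambda-e^t)_+=\sup_E\,[P(E)-e^tQ(E)],\qquad \delta^-(t)=\mathbb E_Q(1-e^{t+\Lambda})_+ .$$
The following reduction is known [10]. We include a short proof in the appendix.

**Lemma 1.** Every $(q,\sigma)$-client is $(\epsilon,\delta)$-DP if and only if $\max\{\delta^+(\epsilon),\delta^-(\epsilon)\}\le\delta$.

Adding noise is post-processing, so $\delta^\pm$ are nonincreasing in $\sigma$.

Let $W$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. A single Gaussian mechanism with sensitivity-to-noise ratio $\mu$ has the privacy profile [11]
$$H_\mu(t)=\mathbb E(e^{\mu W-\mu^2/2}-e^t)_+=\Phi(\tfrac\mu2-\tfrac t\mu)-e^t\Phi(-\tfrac\mu2-\tfrac t\mu).$$
For $\epsilon\ge0$ we have $H_\mu(\epsilon)=\int_0^\mu\varphi(\epsilon/v-v/2)\,dv$, which increases from $0$ to $1$ with $\mu$. Let $\mu(\epsilon,\delta)$ be the solution of $H_\mu(\epsilon)=\delta$. For fixed $\epsilon>0$ and $\delta\to0$, the integral gives $\mu(\epsilon,\delta)\sim\epsilon/\sqrt{2\ln(1/\delta)}$.

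## 3 Differential privacy

Our first theorem says that once the profile of a run exceeds a Gaussian profile, it stays above it.

**Theorem 1.** Let $q$ and $\sigma>0$ be arbitrary.

(a) If $\mu>0$, $t_1<t_2$ and $\delta^+(t_1)>H_\mu(t_1)$, then $\delta^+(t_2)>H_\mu(t_2)$.

(b) $\delta^-(\epsilon)\le\delta^+(\epsilon)$ for all $\epsilon\ge0$.

For constant $q_i$, part (b) is the conjecture of [8].

**Definition 2.** Let $G(r)=\max_{\|h\|\le r}F(h)$, a continuous increasing bijection of $[0,\infty)$. For $\epsilon>0$ let $d$ solve $G(d)=\epsilon$. The *effective sensitivity* of $q$ is $\Delta=\epsilon/d$.

Thus $d$ is the Euclidean distance from the origin to $\{h:\prod_i(1-q_i+q_ie^{h_i})\ge e^\epsilon\}$. It depends on neither $\delta$ nor $\sigma$. We can now state the main theorem.

**Theorem 2.** For all $T\ge1$, $q\in(0,1]^T$, $\epsilon>0$ and $\delta\in(0,1)$,
$$\frac{\Delta}{\mu(\epsilon,\delta)}-3\ \le\ \sigma^*\ \le\ \frac{\Delta}{\mu(\epsilon,\delta)}+3 .$$

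Let $\bar q=\max_iq_i$. Appendix B.3 proves the estimates
$$\ln(1+\bar q(e^r-1))\le G(r)\le r\|q\|+\bar q\,(e^r-1-r),\tag{2}$$
$$\|q\|\le\Delta\le\tfrac12\Big(\|q\|+\sqrt{\|q\|^2+\epsilon/2}\Big),\tag{3}$$
$$\Delta\sim\max\Big\{\|q\|,\ \frac{\epsilon}{\ln(1/\bar q)}\Big\}\quad\text{for fixed }\epsilon\text{ and }\bar q\to0 .\tag{4}$$

By Theorem 2, $\Delta$ is exactly the coefficient that should replace $\Delta_{\rm old}$ in (1) as $\delta\to0$. By (3) we always have $\Delta\le0.77\,\Delta_{\rm old}$. By (4), the ratio $\Delta_{\rm old}/\Delta$ is unbounded in the first case of (1), and tends to $2$ in the second case as $\bar q\to0$.

The additive term matters when $\sigma^*$ is small. The next theorem removes it asymptotically. Let $k=\sum_iq_i=K/N_c$ be the number of epochs.

**Theorem 3.** Fix $\epsilon>0$ and $\kappa\ge1$. Consider any sequence of settings $(T,q,\delta)$ with $\bar q\to0$, $\delta\le\bar q$, $k\ge1$ and $T\bar q\le\kappa k$. With $\mu=\mu(\epsilon,\delta)$, put
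$$\sigma_{\rm all}=\frac1{\sqrt{\ln(1+\mu^2/\|q\|^2)}},\qquad \sigma_{\rm one}=\frac{\sqrt{2\ln\frac k\delta}+\sqrt{2\ln\frac{k}{\delta\bar q}}}{2\ln(1/\bar q)} .$$
Then $\sigma^*/\max\{\sigma_{\rm all},\sigma_{\rm one}\}\to1$.

The condition $\delta\le\bar q$ holds for the usual choice $\delta\le1/N_c$. The sequences $q_i=q_0(i+m)^p$, $1\le i\le T$, satisfy the last condition with $\kappa=p+1$.

The value $\sigma_{\rm all}$ is the central limit prediction of [4], and it protects against evidence accumulated over all rounds. The value $\sigma_{\rm one}$ protects against one unusually revealing round. The phase transition is where the two meet. We note three consequences.

*Small samples.* Take a constant sample size, a constant number of epochs, and $\delta=1/N_c\to0$. Then
$$\sigma^*\sim\frac{1+1/\sqrt2}{\sqrt{\ln N_c}} .$$
Bound (1) asks for $\sqrt{2\ln N_c/\epsilon}$, which is too large by a factor of order $\ln N_c$. The central limit prediction is too small by the factor $1+1/\sqrt2$.

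*An additive term is necessary.* Take constant rates with $\delta=\bar q\to0$ and $\|q\|\sim\mu/10$. Then $\Delta/\mu\to0.1$, while $\sigma^*\to(\ln101)^{-1/2}>0.46$. So the $3$ in the upper bound of Theorem 2 cannot be replaced by $0.36$.

*Aggregated added noise.* For $q_i=q_0(i+m)^p$ with $T\to\infty$ and $m/T\to0$, we have $\sqrt T\|q\|\sim k(p+1)/\sqrt{2p+1}$. Suppose also that $\epsilon$ is fixed, $\bar q\to0$, $\|q\|\ge\epsilon/\ln(1/\bar q)$ and $\|q\|/\mu\to\infty$. Then Theorem 2 and (4) give
$$\sqrt T\sigma^*\sim\frac{p+1}{\sqrt{2p+1}}\cdot\frac{K}{N_c\,\mu(\epsilon,\delta)} .$$
In this range the aggregated noise does not depend on $T$ to first order. Linearly increasing sample sizes cost a factor $2/\sqrt3$ relative to constant ones.

**Parameter selection.** Choose any $r>0$ for which the right side of (2) is at most $\epsilon$, and any $\mu>0$ with $H_\mu(\epsilon)\le\delta$. Then $\sigma=\epsilon/(r\mu)+3$ gives $(\epsilon,\delta)$-DP.

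The experiments of [1] use $N_c=10^4$, $s_{i,c}=16+\lceil1.322\,i\rceil$ for $0\le i<195$, $\epsilon=1$, $\delta=5.5\cdot10^{-8}$ and $\sigma=8$. Here $\|q\|\le0.228$ and $\bar q=0.0273$, so $r=2.8$ and $\mu=0.2$ are admissible. Hence $\sigma=4.79$ suffices, and the aggregated noise drops from $112$ to $67$.

This recipe never returns less than $3$, and Theorem 3 is only asymptotic. For a specific setting with small $\sigma^*$, earlier bounds can be smaller than ours, and a numerical accountant remains the right tool.

## 4 Conclusion

Up to an additive constant in $\sigma$, a sample size sequence affects privacy only through its effective sensitivity. For small rates we have also located the phase transition and found the leading constant on both sides of it. The best additive constant in Theorem 2 remains open. It lies between $0.36$ and $3$.

## References

[1] M. van Dijk, N. V. Nguyen, T. N. Nguyen, L. M. Nguyen, Q. Tran-Dinh, P. H. Nguyen. Asynchronous federated learning with reduced number of rounds and with differential privacy from less aggregated Gaussian noise. arXiv:2007.09208.

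[2] M. van Dijk, N. V. Nguyen, T. N. Nguyen, L. M. Nguyen, P. H. Nguyen. Proactive DP: A multiple target optimization framework for DP-SGD. arXiv:2102.09030.

[3] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. JRSS B, 2022.

[4] Z. Bu, J. Dong, Q. Long, W. J. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.

[5] V. Feldman, M. Shenfeld, 2026, as described in Section 7.2 of V. Feldman, A. McMillan, K. Talwar, Counting on dummies, arXiv:2610.42139.

[6] A. Koskela, J. Jälkö, A. Honkela. Computing tight differential privacy guarantees using FFT. AISTATS, 2020.

[7] S. Gopi, Y. T. Lee, L. Wutschitz. Numerical composition of differential privacy. NeurIPS, 2021.

[8] C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

[9] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

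[10] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

[11] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.

[12] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC, 2018.

[13] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[14] J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120.

[15] O. Räisä, J. Jälkö, A. Honkela. Subsampling is not magic. ICML, 2024.

[16] A. Dong, A. Özgür. Less random, more private. arXiv:2605.07072.

[17] M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237.

[18] M. van Dijk, M. B. Ertan. Trade-off functions for DP-SGD with subsampling based on random allocation. arXiv:2605.06259.

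[19] M. B. Ertan, M. van Dijk. Closed-form noise calibration against membership inference for random-allocation DP-SGD. arXiv:2610.09651.

[20] A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand., 1983.

[21] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

[22] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. Probability in Banach Spaces 9, 1994.

[23] G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. Ann. Probab., 2018.

[24] N. Gozlan, M. Madiman, C. Roberto, P.-M. Samson. Deviation inequalities for convex functions motivated by the Talagrand conjecture. J. Math. Sci., 2019.

[25] H. Berestycki, J. Busca, I. Florent. Computing the implied volatility in stochastic volatility models. Comm. Pure Appl. Math., 2004.

# Appendix

## A Related work

**Moment bounds.** Sufficient noise levels are derived from moments of the privacy loss in [1, 2, 9, 12, 13]. The successor [2] of [1] obtains $\sigma=\sqrt{2(\epsilon+\ln(1/\delta))/\epsilon}$ for $T\gtrsim2k^2/\epsilon$ under side conditions. It shows that, for some parameter setting, this condition on $T$ is tight up to a factor of about $4$.

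Moment bounds are known to be lossy [10], and sharper moment estimates could not give Theorem 2. To see this, put $\ell=\ln(1/\bar q)$. The accountant of [9] needs some $\lambda>0$ with $e^{-\lambda\epsilon}\mathbb E_Qe^{(1+\lambda)\Lambda}\le\delta$. The expectation is at least $1$, and also at least $\bar q^{1+\lambda}e^{\lambda(1+\lambda)/(2\sigma^2)}$. Hence $\lambda\ge\ln(1/\delta)/\epsilon$ and $\sigma^2\ge\lambda/(2(\ell+\epsilon))$. Now take $\|q\|\le\epsilon/\ell$, let $\delta\to0$, and then let $\bar q\to0$. By Theorem 2 and (4), such a $\sigma$ exceeds $\sigma^*$ by a factor of at least $(\frac12-o(1))\sqrt{\ell/\epsilon}$. Rényi and lossless accountants are also the subject of [14], with which we have not made a detailed comparison.

**Gaussian approximations.** The limit theorems of [3, 4] lead to $\sigma_{\rm all}$. Feldman and Shenfeld [5] justify this approximation, with corrections, when the loss of each round is small except with small probability. We know their result only through the cited description, and it may overlap with the part of Theorem 3 in which $\sigma_{\rm all}$ dominates.

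Räisä et al. [15] prove $\sigma^*\sim\|q\|/\mu$ for a fixed constant rate, fixed $(\epsilon,\delta)$ and $T\to\infty$. Theorem 2 and (3) sharpen this to an additive $O(1)$ error. Dong and Özgür [16] expand the privacy loss as $\sigma\to0$ and as $\sigma\to\infty$. A lower bound of order $(\ln T)^{-1/2}$ for one epoch is in [17], and total variation bounds for random allocation are in [18, 19]. We know of no earlier two-sided estimate of $\sigma^*$ that is uniform in all parameters.

**Techniques.** Applying Ehrhard's inequality to sublevel sets of a convex function is an established idea [22, 23, 24]. The sign-change argument in B.2 is of Karlin–Novikoff type. The truncation in B.6 follows Nagaev's "one big jump" method. The ratio $\epsilon/d$ is the analogue of the short-maturity formula for implied volatility in [25].

## B Differential privacy proofs

We use two classical results on the standard Gaussian measure $Q$.

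*Ehrhard's inequality* [20]. For nonempty convex sets $E_0,E_1$ and $0<\alpha<1$,
$$\Phi^{-1}\big(Q(\alpha E_0+(1-\alpha)E_1)\big)\ge\alpha\Phi^{-1}(Q(E_0))+(1-\alpha)\Phi^{-1}(Q(E_1)).$$

*Gaussian isoperimetry* (Borell [21]; Sudakov and Tsirelson). If $E^z$ is the closed $z$-neighbourhood of a Borel set $E$, then $\Phi^{-1}(Q(E^z))\ge\Phi^{-1}(Q(E))+z$.

### B.1 Proof of Lemma 1

Let the two data sets differ in the record $\xi$, and let $x$ be drawn from $P$ or from $Q$. In round $i$, sample $S_i$ from the common records. Put $v=U_i(\mathtt{aux},S_i)$ and $g=U_i(\mathtt{aux},S_i\cup\{\xi\})-v$, and output
$$v+\sigma x_ig+\mathcal N\big(0,\sigma^2(C^2\mathbf I-gg^\top)\big).$$
This simulates the client with $\xi$ if $x\sim P$, and without $\xi$ if $x\sim Q$. Sufficiency follows by post-processing.

For necessity take $U_i=C\cdot\mathbf 1\{\xi\in S_i\}$. After scaling, the transcripts have laws $P$ and $Q$. ∎

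### B.2 Proof of Theorem 1

**Lemma 2.** There is a convex, strictly increasing $\psi:\mathbb R\to\mathbb R$ such that $\Lambda(Z)$ has the law of $\psi(W)$.

**Proof.** The function $\Lambda$ is convex, real analytic and nonconstant. Hence it is unbounded above and its level sets are null. So $\zeta(t)=\Phi^{-1}(Q(\Lambda\le t))$ is finite on $(\inf\Lambda,\infty)$, with limits $-\infty$ and $+\infty$ at the two ends. By Ehrhard's inequality applied to sublevel sets, $\zeta$ is concave. It is therefore continuous and strictly increasing. Take $\psi=\zeta^{-1}$. ∎

**Part (a).** Put $A(z)=\mu z-\mu^2/2$ and $D=\delta^+-H_\mu$. Since $\mathbb Ee^{\psi(W)}=\mathbb Ee^{A(W)}=1$, we have $D(\pm\infty)=0$. Moreover,
$$D'(t)=e^t\big(\Pr[A(W)>t]-\Pr[\psi(W)>t]\big).$$
At $t=A(z)$ this has the sign of the concave function $A(z)-\psi(z)$. So $I=\{D'>0\}$ is an open interval. If $I$ is nonempty, then $D'<0$ on $(\sup I,\infty)$.

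Suppose $D(t_1)>0$. Then $I$ contains a point below $t_1$. If $t_2\le\sup I$, then $D(t_2)>D(t_1)>0$. Otherwise $D$ decreases strictly to $0$ on $[t_2,\infty)$, and again $D(t_2)>0$.

**Part (b).** From $(-y)_+=y_+-y$ we get $\delta^-(\epsilon)=1-e^\epsilon+e^\epsilon\delta^+(-\epsilon)$. The formula for $H_\mu$ gives $H_\mu(\epsilon)=1-e^\epsilon+e^\epsilon H_\mu(-\epsilon)$.

As $0<\delta^+(\epsilon)<1$, we can choose $\mu$ with $D(\epsilon)=0$. Part (a) gives $D(-\epsilon)\le0$. Hence $\delta^-(\epsilon)-\delta^+(\epsilon)=e^\epsilon D(-\epsilon)\le0$. ∎

This proof applies to every finite mixture $P\ne Q$ of translates of $Q$. From now on we only need to consider $\delta^+$.

### B.3 The function $G$

For a unit vector $u\ge0$ put $g_u(r)=F(ru)$. Since $F$ increases in each coordinate, $G(r)=\max_ug_u(r)$.

**Lemma 3.** For $r>0$:

(a) $0\le g_u''\le\min\{\frac14,g_u'\}$ and $0\le rg_u'(r)-g_u(r)\le r^2/8$.

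(b) $G(r)/r$ is nondecreasing and tends to $\|q\|$ as $r\downarrow0$. In particular, $G$ is superadditive and $G(r)\ge r\|q\|$.

(c) $G(r)/r-r/8$ and $G(r)/(e^r-1)$ are nonincreasing.

**Proof.** Let $\pi_i=f_i'(ru_i)\in(0,1]$. Then $g_u'=\sum u_i\pi_i$ and $g_u''=\sum u_i^2\pi_i(1-\pi_i)$. Together with $rg_u'(r)-g_u(r)=\int_0^rtg_u''(t)\,dt$, this gives (a).

By (a), the derivative of $g_u(r)/r$ lies in $[0,\frac18]$, and the limit of $g_u(r)/r$ at $0$ is $\langle q,u\rangle$. Also by (a), $g_u'(t)e^{-t}$ is nonincreasing. The ratio $g_u(r)/(e^r-1)$ is its average over $[0,r]$ with weight $e^t$, so this ratio is nonincreasing too. Maximizing over $u$ preserves these monotonicity properties and gives (b) and (c). ∎

Comparing $r=d$ with $r\downarrow0$, and using $d/(e^d-1)\ge1-d/2$, we obtain
$$0\le\Delta-\|q\|\le d\cdot\min\{\tfrac18,\tfrac\Delta2\}.\tag{5}$$
Substituting $d=\epsilon/\Delta$ yields (3).

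The lower bound in (2) comes from a coordinate vector $u$. The upper bound follows from $f_i(h)\le q_i(e^h-1)$ and $e^{ru_i}-1-ru_i\le u_i^2(e^r-1-r)$.

For (4), the lower bound in (2) gives $d\le\ln(1+(e^\epsilon-1)/\bar q)\sim\ln(1/\bar q)$, and we know that $\Delta\ge\|q\|$. Conversely, $\epsilon\le d\|q\|+\bar qe^d$. So for each fixed $\eta\in(0,1)$, either $\Delta\le\|q\|/(1-\eta)$ or $d\ge\ln(\eta\epsilon/\bar q)$. This proves (4).

### B.4 Proof of Theorem 2: upper bound

The key step is a bound on the quantiles of the privacy loss in which $T$ does not appear.

**Lemma 4.** Let $\sigma>1$ and $b=\frac{\sigma+1}{\sigma(\sigma-1)}$. Then $\psi(z)\le G(bz)$ for all $z\ge0$.

**Proof.** *Isoperimetry.* Let $\Lambda_z(x)=\max_{\|v\|\le z}\Lambda(x+v)$. The $z$-neighbourhood of $\{\Lambda_z\le t\}$ lies in $\{\Lambda\le t\}$. Therefore $Q(\Lambda_z\le t)\le\Pr[\psi(W+z)\le t]$ for every $t$. With Jensen's inequality this gives
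$$\psi(z)\le\mathbb E\,\psi(W+z)\le\mathbb E_Q\Lambda_z=\mathbb E_Q\max_{h\ge0,\ \|h\|\le r}F(X+h),\qquad r=z/\sigma.\tag{6}$$

*One round.* Put $\eta=1/(\sigma-1)$, so that $1+1/\eta=\sigma$. We claim that for all real $x$ and all $h\ge0$,
$$f_i(x+h)-f_i(x)\le f_i((1+\eta)h)+\tfrac\eta e\,q_ih\,e^{\sigma x}.\tag{7}$$
If $x\le0$, the left side is at most $f_i(h)$ by convexity, and (7) follows. If $x>0$, then
$$f_i(x+h)-f_i(x)=\ln\big(1+f_i'(x)(e^h-1)\big)\le\ln\big(1+q_ie^x(e^h-1)\big),$$
while $f_i((1+\eta)h)\ge\ln(1+q_ie^{\eta h}(e^h-1))$. The first quantity thus exceeds the second by at most
$$q_i(e^h-1)(e^x-e^{\eta h})_+\le q_ih\cdot e^h(e^x-e^{\eta h})_+ .$$
Over all real $h$, the factor $e^h(e^x-e^{\eta h})$ is largest when $e^{\eta h}=e^x/(1+\eta)$. Its value there is $\eta(1+\eta)^{-1-1/\eta}e^{\sigma x}\le\frac\eta e\,e^{\sigma x}$. This proves (7).

*All rounds.* Sum (7) over $i$ and apply Cauchy–Schwarz. For $h\ge0$ with $\|h\|\le r$,
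$$F(X+h)\le F(X)+G((1+\eta)r)+\frac{\eta r}{e}\Big(\sum_iq_i^2e^{2\sigma X_i}\Big)^{1/2}.$$
We have $\mathbb E_QF(X)\le\ln\mathbb E_Qe^\Lambda=0$ and $\mathbb E_Qe^{2\sigma X_i}=e^{2-1/\sigma}\le e^2$. By (6) and Lemma 3(b),
$$\psi(z)\le G((1+\eta)r)+\eta r\|q\|\le G((1+2\eta)r)=G(bz).\qquad∎$$

Now let $\mu=\mu(\epsilon,\delta)$, $\sigma_0=\Delta/\mu$ and $\sigma=\sigma_0+3$. We must show $\delta^+(\epsilon)\le H_\mu(\epsilon)$.

**Raising $\epsilon$.** Put $d'=\max\{d,2\mu\}$, $\epsilon'=G(d')\ge\epsilon$ and $\Delta'=\epsilon'/d'$. By Theorem 1(a) it suffices to show $\delta^+(\epsilon')\le H_\mu(\epsilon')$. By Lemma 3(c),
$$\Delta'\le\Delta+\mu/4=\mu(\sigma_0+\tfrac14).\tag{8}$$

**Linearizing $G$.** For $r>d'$ let $y=\Delta'(r-d')$ and $Y=G(r)-\epsilon'$. Lemma 3 gives $0\le Y-y\le r^2/8$ and $G(r)\le\epsilon'(e^r-1)/(e^{d'}-1)$. The latter implies
$$\frac Yy\le\frac{d'}{1-e^{-d'}}\cdot\frac{e^{r-d'}-1}{r-d'}\le e^{r/2+r^2/24},$$
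where we used $1\le\sinh(v)/v\le e^{v^2/6}$. Also $(e^Y-1)/Y=\int_0^1e^{tY}dt\le e^{Y-y}(e^y-1)/y$. Hence
$$e^{G(r)-\epsilon'}-1\le\big(e^{\Delta'(r-d')}-1\big)\,e^{r/2+r^2/6}.\tag{9}$$

**Integrating.** We have $1/b=\sigma-2+\frac2{\sigma+1}$, and $\frac b3\le\frac2{\sigma+1}$ because $\sigma\ge3$. So $\theta^2=1-b/2-b^2/3$ defines a number $\theta\in(0,1)$ with
$$\theta^2/b\ge\sigma-\tfrac52=\sigma_0+\tfrac12.\tag{10}$$
From $z\le(1+z^2)/2$ we get $e^{bz/2+b^2z^2/6}\varphi(z)\le e^{b/4}\varphi(\theta z)$.

By Lemma 4 and the monotonicity of $\psi$, we have $\psi(z)\le\epsilon'$ for $z\le d'/b$. Put $z_1=\theta d'/b$. Lemma 4 and (9) give
$$e^{-\epsilon'}\delta^+(\epsilon')\le e^{b/4}\int_{d'/b}^\infty\big(e^{\Delta'(bz-d')}-1\big)\varphi(\theta z)\,dz=\frac{e^{b/4}}\theta\,\mathbb E\big(e^{(\Delta'b/\theta)(W-z_1)}-1\big)_+ .$$
For $c\ge1$ and $v\ge0$ we have $c(e^v-1)\le e^{cv}-1$. Therefore
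$$e^{-\epsilon'}\delta^+(\epsilon')\le\mathbb E\big(e^{\mu_1(W-z_1)}-1\big)_+,\qquad\mu_1=\Delta'b\,e^{b/4}/\theta^2 .$$

**Comparing.** By definition, $e^{-\epsilon'}H_\mu(\epsilon')=\mathbb E(e^{\mu(W-z_2)}-1)_+$ with $z_2=\epsilon'/\mu+\mu/2$. It remains to check that $\mu_1\le\mu$ and $z_1\ge z_2$. By (8) and (10),
$$\frac{\Delta'}{\mu_1}\ge\frac{\theta^2}b\Big(1-\frac b4\Big)\ge\sigma_0+\frac14\ge\frac{\Delta'}\mu,$$
$$z_2\le\Big(\sigma_0+\frac14\Big)d'+\frac{d'}4\le\frac{\theta^2d'}b\le z_1 .\qquad∎$$

### B.5 Proof of Theorem 2: lower bound

We prove the following claim.

*If $\mu>0$ and $\sigma>1$ satisfy $\Delta=\mu(\sigma+2)$, then $\delta^+(\epsilon)\ge H_\mu(\epsilon)$.*

The claim implies the lower bound. If $\Delta/\mu(\epsilon,\delta)\le3$, there is nothing to show. Otherwise, apply the claim with $\mu$ slightly larger than $\mu(\epsilon,\delta)$. This gives $\delta^+(\epsilon)>\delta$, hence $\sigma^*\ge\Delta/\mu-2$. Now let $\mu\downarrow\mu(\epsilon,\delta)$.

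**Case 1: $d(4\sigma-\frac18)\ge2\mu+1$.** Choose a unit vector $u\ge0$ with $g_u(d)=\epsilon$, and let $V=\langle B,u\rangle$. Then $\mathbb Ee^{dV}=e^\epsilon$. The statistic $\langle u,x\rangle$ has the convex log-likelihood ratio
$$\chi(z)=\ln\mathbb E\exp\big(zV/\sigma-V^2/(2\sigma^2)\big).$$
By post-processing, $\delta^+(\epsilon)\ge\mathbb E(e^{\chi(W)}-e^\epsilon)_+$.

Let $A(z)=\mu z-\mu^2/2$ and $z_0=d(\sigma+2)+\mu/2$, so that $A(z_0)=\epsilon$. The case assumption gives $z_0>\mu$. Since $\mu v-v^2/2\le\mu^2/2$ for all $v$, we have $\chi(\mu)\le A(\mu)$.

Next we bound $\chi(z_0)$. Tilt the law of $V$ by $e^{dV-\epsilon}$. By Lemma 3(a), the tilted mean $\rho=g_u'(d)$ is at most $\Delta+d/8$, and the tilted variance $g_u''(d)$ is at most $\rho$. Jensen's inequality under the tilted law gives
$$\chi(z_0)-\epsilon\ge\Big(\frac{z_0}\sigma-d\Big)\rho-\frac{\rho^2+\rho}{2\sigma^2}=\frac\rho{2\sigma^2}\,(4\sigma d+\sigma\mu-\rho-1).$$
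The last bracket is at least $4\sigma d-d/8-2\mu-1\ge0$.

So the convex function $\chi-A$ is nonpositive at $\mu$ and nonnegative at $z_0>\mu$. It is therefore nonnegative on $[z_0,\infty)$. This gives $\mathbb E(e^{\chi(W)}-e^\epsilon)_+\ge H_\mu(\epsilon)$.

**Case 2: $d(4\sigma-\frac18)<2\mu+1$.** By (5),
$$\Delta-\|q\|\le\frac{\mu/4+\Delta/2}{4\sigma-1/8}=\mu\,\frac{\sigma/2+5/4}{4\sigma-1/8}\le\frac\mu2 .$$
Hence $\|q\|\ge\mu(\sigma+\frac32)$.

By Theorem 1(a) it suffices to show $\delta^+(0)>H_\mu(0)=1-2\Phi(-\mu/2)$. Let $u=q/\|q\|$ and $V=\langle B,u\rangle$. The event $\{\langle u,x\rangle>\mu/2\}$ shows that
$$\delta^+(0)\ge1-\mathbb E\,\Phi(\mu/2-V/\sigma)-\Phi(-\mu/2).$$

Let $\lambda=\varphi(\mu/2)/\Phi(-\mu/2)$. The standard Mills ratio bound gives $\lambda\le1+\mu/2$. The concave function $\ln\Phi$ lies below its tangent at $-\mu/2$, so
$$\mathbb E\,\Phi(\mu/2-V/\sigma)\le\Phi(-\mu/2)\,e^{\lambda\mu}\,\mathbb Ee^{-\lambda V/\sigma}.$$
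Because $u_i\le\min\{1,1/\|q\|\}$, we have $\lambda u_i\le1+\mu/(2\|q\|)<\frac32$. Using $1-e^{-v}\ge v/(1+v)$,
$$\ln\mathbb Ee^{-\lambda V/\sigma}\le-\sum_iq_i\frac{\lambda u_i}{\sigma+\lambda u_i}<-\frac{\lambda\|q\|}{\sigma+3/2}\le-\lambda\mu .$$
Thus $\mathbb E\,\Phi(\mu/2-V/\sigma)<\Phi(-\mu/2)$, as required. ∎

### B.6 Proof of Theorem 3

Put $\ell=\ln(1/\bar q)$, $L=\ln(1/\delta)$, $L_k=\ln(k/\delta)$ and $\hat\sigma=\max\{\sigma_{\rm all},\sigma_{\rm one}\}$. Then $L_k\ge L\ge\ell\to\infty$ and $\mu\sim\epsilon/\sqrt{2L}$. By definition,
$$\sigma_{\rm one}\,\ell-\frac1{2\sigma_{\rm one}}=\sqrt{2L_k}.\tag{11}$$
By passing to subsequences we may assume that $\hat\sigma$ either tends to infinity or is bounded.

**Case 1: $\hat\sigma\to\infty$.** Let $M=\max\{\|q\|/\mu,\sqrt{2L}/\ell\}$. By (4), $\Delta/\mu\sim M$.

From $y/(1+y)\le\ln(1+y)\le y$ we get $0\le\sigma_{\rm all}-\|q\|/\mu\le1$. Also $\|q\|^2\ge k^2/T\ge k\bar q/\kappa$, so $\ln k\le\ln\kappa+\ell+\|q\|^2$. Hence
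$$0\le\sigma_{\rm one}-\frac{\sqrt{2L}}\ell\le\frac{\sqrt{2\ln k+2\ell}}\ell=o(1+\|q\|)=o(1+M).$$
Thus $M\to\infty$ and $\hat\sigma\sim M$. Theorem 2 gives $\sigma^*\sim\hat\sigma$.

**Case 2: $\hat\sigma$ is bounded.** By (11), $L_k=O(\ell^2)$, and so $\mu^{-2}=O(\ell^2)$. Fix $\eta\in(0,\frac1{20}]$. Let $Y_i=e^{X_i}-1$. Under $Q$ the $Y_i$ are independent and centred, and $e^\Lambda=\prod_i(1+q_iY_i)$. Write
$$v=\sum_iq_i^2\,\mathbb E_QY_i^2=\|q\|^2(e^{1/\sigma^2}-1).$$
We prove three bounds, each valid far enough along the sequence.

*(i) $\sigma^*\le(1+\eta)\hat\sigma$.* Take $\sigma=(1+\eta)\hat\sigma$ and $\tau=(1-\eta/4)\ell$, and let $E=\{X_i\le\tau\text{ for all }i\}$. By (11), the number $y=\sigma\tau-1/(2\sigma)$ is at least $(1+\eta/2)\sqrt{2L_k}$. Since $(y+1/\sigma)^2/2=y^2/2+\tau$,
$$P(E^c)\le k\Phi(-y)+T\Phi(-y-1/\sigma)\le(k+Te^{-\tau})e^{-(1+\eta)L_k}\le(1+\kappa)e^{-3\eta\ell/4}\delta=o(\delta).$$

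Let $\lambda=\epsilon/\mu^2$, so that $\lambda\to\infty$ and $\lambda=O(\ell^2)$. If $X_i\le\tau$, then $|q_iY_i|\le e^{-\eta\ell/4}=o(1/\lambda)$. Taylor's theorem then gives, uniformly in $i$,
$$(1+q_iY_i)^{1+\lambda}\le1+(1+\lambda)q_iY_i+(\tfrac12+o(1))\lambda^2q_i^2Y_i^2 .$$
We have $\mathbb E_Q[Y_i;X_i\le\tau]\le0$. By convexity of the exponential, $v\le\mu^2/(1+\eta)^2$. Using independence,
$$\mathbb E_Q[(e^\Lambda-e^\epsilon)_+;E]\le e^{-\lambda\epsilon}\,\mathbb E_Q[e^{(1+\lambda)\Lambda};E]\le e^{-\lambda\epsilon+(\frac12+o(1))\lambda^2v}\le e^{-(2-(1+\eta)^{-2}-o(1))L}=o(\delta).$$
The contribution of $E^c$ to $\delta^+(\epsilon)$ is at most $P(E^c)$. Hence $\delta^+(\epsilon)=o(\delta)$.

*(ii) $\sigma^*\ge\sigma_{\rm one}/(1+\eta)$.* Take $\sigma=\sigma_{\rm one}/(1+\eta)$ and $\tau=(1+\eta/2)\ell$. By (11), $\sigma\tau-1/(2\sigma)\le c\sqrt{2L_k}$ with $c=\frac{1+\eta/2}{1+\eta}<1$.

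Let $I=\{i:q_i\ge\bar q/(2\kappa)\}$. The rates outside $I$ sum to at most $k/2$. Therefore
$$\sum_{i\in I}P(X_i>\tau)\ge\tfrac k2\,\Phi(-c\sqrt{2L_k})=\delta\,e^{(1-c^2-o(1))L_k}\ge4\delta .$$
Choose a minimal $I'\subseteq I$ for which $s=\sum_{i\in I'}P(X_i>\tau)\ge4\delta$. Either $I'$ is a singleton or $s<8\delta$, so $s\le1$.

Let $E'=\bigcup_{i\in I'}\{X_i>\tau\}$. By independence, $P(E')\ge s-s^2/2\ge s/2$. For $i\in I$, the likelihood ratio of coordinate $i$ on $\{X_i>\tau\}$ is at least $q_ie^\tau\ge e^{\eta\ell/2}/(2\kappa)$. Hence $Q(E')=o(s)$, and $\delta^+(\epsilon)\ge s/2-o(s)>\delta$.

*(iii) If $\sigma_{\rm all}\ge\sigma_{\rm one}$, then $\sigma^*\ge\sigma_{\rm all}/(1+\eta)$.* Define $\sigma$ by $v=(1+\eta)^2\mu^2$. By concavity of the logarithm, $\sigma\ge\sigma_{\rm all}/(1+\eta)$. From $L_k\ge\ell$ we get $\sigma_{\rm one}^{-2}\le(2-\sqrt2)^2\ell$. Hence $\sigma^{-2}\le0.38\,\ell$.

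Let $R=\sum_iq_iY_i$, which has variance $v$ under $Q$. The kurtosis of $Y_i$ is $e^{4/\sigma^2}+2e^{3/\sigma^2}+3e^{2/\sigma^2}-3\le6e^{4/\sigma^2}$. Therefore
$$\frac{\sum_iq_i^4\,\mathbb E_QY_i^4}{v^2}\le\frac{6e^{4/\sigma^2}\bar q^2}{\|q\|^2}\le\frac{6e^{5/\sigma^2}\bar q^2}{\mu^2}=O(\ell^2e^{-\ell/10})\to0 .$$
By Lyapunov's central limit theorem, $R/\sqrt v$ converges in law to $W$. Its second moment is $1$, so $\mathbb E_Q|R|\sim\sqrt{2v/\pi}$.

Products of the $Y_i$ over distinct index sets are orthogonal. Since $v\to0$, this gives $\mathbb E_Q(e^\Lambda-1-R)^2\le e^v-1-v=O(v^2)$. Consequently
$$\delta^+(0)=\tfrac12\mathbb E_Q|e^\Lambda-1|=(1+\eta+o(1))\frac\mu{\sqrt{2\pi}}>\frac\mu{\sqrt{2\pi}}\ge H_\mu(0).$$
Theorem 1(a) now gives $\delta^+(\epsilon)>H_\mu(\epsilon)=\delta$.

Together, (i), (ii) and (iii) show that eventually $\hat\sigma/(1+\eta)\le\sigma^*\le(1+\eta)\hat\sigma$. As $\eta$ can be arbitrarily small, the theorem follows. ∎
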